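# A SHORT EIGENVALUE ANALYSIS OF AN IDEALIZED ALL-AT-ONCE PRECONDITIONER FOR HEAT EQUATION CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stoll and Wathen proposed a block-diagonal preconditioner for distributed control of the heat equation, discretized by the backward Euler method. Their main theoretical result is a mesh-independent eigenvalue bound for the idealized preconditioner, in which all solves are exact. We give a short proof based on a finite geometric sum. One further matrix identity covers observation on a subdomain or at the final time, provided that the singular observation block is preconditioned by suitably scaled mass matrices. The bounds depend on the regularization parameter. Our estimate implies the inequality printed by Stoll and Wathen in the whole parameter range in which that inequality follows from its hypotheses.

**AMS subject classifications.** Primary 65F08, 65F10. Secondary 49M25, 65F15.

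**Key words.** PDE-constrained optimization, Saddle point systems, Preconditioning, Eigenvalue bounds, Backward Euler method

## 1. Introduction

In the optimal control of a time-dependent partial differential equation, the state evolves forward in time and the adjoint backward. An all-at-once method treats every time level of both in one saddle point system with matrix

$$\mathcal A=\begin{bmatrix}W&0&-\mathcal K^\top\\0&R&\tau\mathcal M\\-\mathcal K&\tau\mathcal M&0\end{bmatrix}.\tag{1.1}$$

Here $W$ describes the observation, $R$ the cost of the control, and the last row the discrete state equation. For the heat equation, Stoll and Wathen [10] solve this system by MINRES with a block-diagonal preconditioner. Their main theoretical result [10, Section 5] is that the idealized preconditioner gives eigenvalue bounds independent of the mesh size $h$. Our purpose is to prove this as simply as we can, for a fixed regularization parameter and with the scaling of the blocks specified in Section 3.

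For definite $W$, the argument in [10] factors a Rayleigh quotient, applies a perturbation theorem for singular values, and inserts finite element eigenvalue estimates. It tacitly requires a certain difference of constants to be positive. For singular $W$ it arrives at a cubic equation, and the estimation of the roots is only outlined.

Mesh-independent bounds for reduced formulations of parabolic control problems were obtained by Mathew, Sarkis and Schaerer [6]. Pearson, Stoll and Wathen [8] achieved robustness in the regularization parameter, but with a different Schur complement approximation. For singular $W$, the shortest complete route that we can assemble from the literature has three stages. One proves a stability estimate for the state equation, verifies Brezzi's conditions (see [5] for elliptic problems), and invokes a general spectral theorem such as those in [3] and [4, Theorem 2]. The proof of the last of these uses an orthogonal splitting, a technical Rayleigh quotient estimate and again a cubic.

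We write down two inverses instead. The inverse of the scaled matrix $\mathcal K$ is a sum of contractions, one for each time step, so the triangle inequality bounds it. The inverse of the scaled matrix $\mathcal A$ is a sum of two explicit symmetric matrices, each of which is bounded in one line. Neither device is new. The first is the discrete Duhamel formula, which is used in this way in the analysis of time-parallel methods (see, e.g., [2]). The second is the null-space formula for the inverse of a saddle point matrix [1, Section 3], and explicit inverses also underlie the stability estimates in [4, Section 2]. Our contribution is to combine them into a complete proof that needs no perturbation theorem, inf-sup theory or cubic equation. The general theorems would give slightly sharper end points in the semi-definite case.

Sections 2 and 3 fix the matrices and the preconditioner. The proof occupies Sections 4.1 and 4.2, and Section 4.3 compares the outcome with the formulas of [10].

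## 2. The problem and discretization

As in [10], the state satisfies $y_t-\Delta y=u$ in $\Omega\times(0,T)$, where $\Omega\subset\mathbb R^d$, with given initial data and homogeneous Dirichlet conditions. For $\Omega_1\subseteq\Omega$ and $\beta>0$, one minimizes either

$$J_1(y,u)=\tfrac12\|y(\cdot,T)-\bar y\|^2_{L^2(\Omega_1)}+\tfrac\beta2\|u\|^2_{L^2(\Omega\times(0,T))}$$

or

$$J_2(y,u)=\tfrac12\|y-\bar y\|^2_{L^2(\Omega_1\times(0,T))}+\tfrac\beta2\|u\|^2_{L^2(\Omega\times(0,T))}.$$

From now on $\|\cdot\|$ denotes the Euclidean or spectral norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite.

Let $M$ and $\tilde M$ be the mass matrices of $\Omega$ and $\Omega_1$, and let $K$ be the stiffness matrix. The proof uses only their symmetry and the relations

$$M\succ0,\qquad K\succeq0,\qquad 0\preceq\tilde M\preceq M.\tag{2.1}$$

These hold on any mesh for consistent mass matrices, and for lumped ones with $P1$ or $Q1$ elements. With $\mu\ge0$ the smallest eigenvalue of $M^{-1}K$, we put

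$$\ell=\min\{T,\,1/\mu\}\le T,\tag{2.2}$$

where $1/0=\infty$.

Take $N$ backward Euler steps of length $\tau=T/N$, and let $Z$ be the $N\times N$ matrix with ones on the first subdiagonal and zeros elsewhere. The discrete optimality system has the matrix (1.1) with

$$\mathcal K=I\otimes(M+\tau K)-Z\otimes M,\qquad \mathcal M=I\otimes M.\tag{2.3}$$

We also write

$$\mathcal M_{1/2}=\operatorname{blkdiag}(\tfrac12M,M,\dots,M,\tfrac12M),\qquad \mathcal M_N=\operatorname{blkdiag}(0,\dots,0,M).$$

The control block in the systems of [10] is $R=\beta\tau\mathcal M$ or $R=\beta\tau\mathcal M_{1/2}$. The block $W$ depends on the functional and is given below.

## 3. The preconditioner

Since $W$ may be singular, the preconditioner uses a symmetric positive definite substitute $V$. Its idealized form is

$$\mathcal P=\operatorname{blkdiag}(V,\;R,\;S_0),\qquad S_0=\mathcal KV^{-1}\mathcal K^\top.\tag{3.1}$$

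Following [9], $S_0$ is obtained by dropping the second term of

$$S=\mathcal KV^{-1}\mathcal K^\top+\tau^2\mathcal MR^{-1}\mathcal M,$$

which is the Schur complement of $\mathcal A$ when $V=W$.

To treat all cases together, we assume that

$$0\preceq W\preceq V\preceq a\tau\mathcal M+b\mathcal M_N,\qquad V\succ0,\qquad R\succeq\theta\beta\tau\mathcal M\tag{3.2}$$

for some $a,b\ge0$ and $\theta>0$. The two control blocks above have $\theta=1$ and $\theta=\frac12$. The spectral bounds will be expressed through

$$\kappa=1+\frac{a\ell^2+b\ell}{\theta\beta}\;\le\;1+\frac{aT^2+bT}{\theta\beta}.\tag{3.3}$$

**3.1. The $J_1(y,u)$ case.** Here $W=\operatorname{blkdiag}(0,\dots,0,\tilde M)$. The choice $V=\operatorname{blkdiag}(\gamma M,\dots,\gamma M,M)$ with $\gamma>0$ satisfies (3.2) with $a=\gamma/\tau$ and $b=1$. Thus $\kappa$ is bounded independently of $h$ and $\Omega_1$. If $\gamma\le\tau$, then $\kappa\le1+(T^2+T)/(\theta\beta)$, which is also independent of $\tau$ and $\gamma$.

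**3.2. The $J_2(y,u)$ case.** Here $W=\tau\operatorname{blkdiag}(w_1\tilde M,\dots,w_N\tilde M)$ with quadrature weights $w_k\in[0,1]$, which includes the trapezoidal and rectangle rules. Any $V=\tau\operatorname{blkdiag}(v_1M,\dots,v_NM)$ with $v_k>0$ and $w_k\le v_k\le1$ satisfies (3.2) with $a=1$ and $b=0$. An example is $V=\tau\mathcal M$. Thus $\kappa\le1+T^2/(\theta\beta)$ for all $h$, $\tau$ and $\Omega_1$.

## 4. Eigenvalue analysis

Throughout this section we assume (2.1) and (3.2).

**4.1. The basic estimate and the definite case.** The quantity estimated in [10] is

$$\lambda_{\max}\big(\mathcal M^{1/2}\mathcal K^{-\top}\mathcal M\mathcal K^{-1}\mathcal M^{1/2}\big)=\|F\|^2,\qquad F=\mathcal M^{1/2}\mathcal K^{-1}\mathcal M^{1/2}.$$

One backward Euler step is represented by the symmetric matrix

$$E=(I+\tau M^{-1/2}KM^{-1/2})^{-1},\qquad \|E\|=\rho:=\frac1{1+\tau\mu}\le1.$$

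By (2.3), $F^{-1}=I\otimes E^{-1}-Z\otimes I$. Therefore

$$F=\sum_{j=1}^NZ^{j-1}\otimes E^j,\tag{4.1}$$

because the product of this sum with $F^{-1}$ telescopes to $I-Z^N\otimes E^N=I$. As $\|Z\|\le1$, the triangle inequality gives the mesh-independent bound

$$\boxed{\;\|F\|\le\sum_{j=1}^N\rho^j\le\min\Big\{N,\frac1{\tau\mu}\Big\}=\frac\ell\tau\;}\tag{4.2}$$

The same sum controls the last block row $F_N=[E^N,\dots,E]$ of $F$:

$$\|F_N\|^2=\Big\|\sum_{j=1}^NE^{2j}\Big\|\le\sum_{j=1}^N\rho^j\le\frac\ell\tau.\tag{4.3}$$

To pass to the preconditioned system, let $Q=\operatorname{blkdiag}(-V^{1/2},R^{1/2},\mathcal KV^{-1/2})$. Multiplying out shows that $\mathcal P=QQ^\top$ and $\mathcal A=Q\mathcal HQ^\top$, where

$$\mathcal H=\begin{bmatrix}D&0&I\\0&I&G^\top\\I&G&0\end{bmatrix},\qquad D=V^{-1/2}WV^{-1/2},\qquad G=\tau V^{1/2}\mathcal K^{-1}\mathcal MR^{-1/2}.\tag{4.4}$$

Hence $\mathcal P^{-1}\mathcal A$ is similar to $\mathcal H$. The matrix $G$ is invertible, and $0\preceq D\preceq I$ by (3.2).

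For a unit vector $u$, put $z=\mathcal M^{1/2}R^{-1/2}u$. Then $\|z\|^2\le1/(\theta\beta\tau)$ and $Gu=\tau V^{1/2}\mathcal M^{-1/2}Fz$. The upper bound on $V$ in (3.2), together with (4.2) and (4.3), yields

$$\|Gu\|^2\le\tau^2\big(a\tau\|Fz\|^2+b\|F_Nz\|^2\big)\le\frac{a\ell^2+b\ell}{\theta\beta}.$$

With $B=[\,I\;\;G\,]$, this says that

$$\|G\|^2\le\kappa-1,\qquad I\preceq BB^\top=I+GG^\top\preceq\kappa I.\tag{4.5}$$

Multiplying the second relation by $\mathcal KV^{-1/2}$ on the left and by its transpose on the right gives $S_0\preceq S\preceq\kappa S_0$.

A vector $(y,u,q)$ is fixed by $\mathcal H$ exactly when $q=0$, $Dy=y$ and $u=-G^{-1}y$, as one reads from the second, first and third block rows in turn. So $\lambda=1$ has multiplicity $\dim\ker(V-W)$.

Now let $W$ be positive definite and $V=W$, so that $D=I$. We finish with the usual computation (cf. [7, 9]). If $(x,q)$, with $x=(y,u)$, is an eigenvector for $\lambda\ne1$, then $B^\top q=(\lambda-1)x$ and $Bx=\lambda q$. Thus $q\ne0$ and $BB^\top q=\lambda(\lambda-1)q$, so that $1\le\lambda(\lambda-1)\le\kappa$ by (4.5). This proves the following result.

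*Under (2.1) and (3.2), the eigenvalues of $S_0^{-1}S$ lie in $[1,\kappa]$. If in addition $V=W$, then every eigenvalue of $\mathcal P^{-1}\mathcal A$ lies in*

$$\Big[\tfrac{1-\sqrt{1+4\kappa}}2,\;\tfrac{1-\sqrt5}2\Big]\;\cup\;\{1\}\;\cup\;\Big[\tfrac{1+\sqrt5}2,\;\tfrac{1+\sqrt{1+4\kappa}}2\Big].\tag{4.6}$$

The definite case analyzed in [10] is $W=V=\tau\mathcal M$ and $R=\beta\tau\mathcal M$. There $\kappa=1+\ell^2/\beta\le1+T^2/\beta$.

**4.2. The semi-definite case.** We return to an arbitrary $D$ with $0\preceq D\preceq I$. The matrix $\mathcal H$ is the sum of $\operatorname{blkdiag}(D,I,0)$, which lies between $0$ and $I$, and $\left[\begin{smallmatrix}0&B^\top\\B&0\end{smallmatrix}\right]$, which has norm $\|B\|\le\sqrt\kappa$. Hence

$$-\sqrt\kappa\,I\preceq\mathcal H\preceq(1+\sqrt\kappa)I.\tag{4.7}$$

To keep the eigenvalues away from zero, we invert $\mathcal H$. Put

$$C=\begin{bmatrix}0&0&I\\0&0&0\\I&0&-D\end{bmatrix},\qquad Y=\begin{bmatrix}-G\\I\\DG\end{bmatrix},\qquad \Sigma=I+G^\top DG\succeq I.$$

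Block multiplication gives

$$\mathcal HC=\begin{bmatrix}I&0&0\\G^\top&0&-G^\top D\\0&0&I\end{bmatrix}=I-\begin{bmatrix}0\\I\\0\end{bmatrix}Y^\top,\qquad \mathcal HY=\begin{bmatrix}0\\I\\0\end{bmatrix}\Sigma.$$

So $\mathcal H$ is invertible, and

$$\boxed{\;\mathcal H^{-1}=C+Y\Sigma^{-1}Y^\top\;}\tag{4.8}$$

The eigenvalues of $C$ are $0$ and $\frac12(-\delta\pm\sqrt{\delta^2+4})$, where $\delta\in[0,1]$ runs through the eigenvalues of $D$. They all lie in $[-\frac{1+\sqrt5}2,1]$. For the second term, $D^2\preceq D$ and (4.5) give

$$Y^\top Y=G^\top G+I+G^\top D^2G\preceq(\kappa-1)I+\Sigma\preceq\kappa\Sigma.$$

Thus $\|Y\Sigma^{-1/2}\|^2\le\kappa$, that is, $0\preceq Y\Sigma^{-1}Y^\top\preceq\kappa I$. Adding the two terms, we find

$$-\tfrac{1+\sqrt5}2\,I\preceq\mathcal H^{-1}\preceq(1+\kappa)I.\tag{4.9}$$

Together, (4.7) and (4.9) prove the general result.

*Under (2.1) and (3.2), whether or not $W$ is singular, every eigenvalue of $\mathcal P^{-1}\mathcal A$ lies in*

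$$\Big[-\sqrt\kappa,\;\tfrac{1-\sqrt5}2\Big]\;\cup\;\Big[\tfrac1{1+\kappa},\;1+\sqrt\kappa\Big].\tag{4.10}$$

*For the choices in Sections 3.1 and 3.2, replacing $\kappa$ by its upper bound in (3.3) gives intervals that do not depend on $h$ or $\Omega_1$.*

**4.3. Comparison with the original formulas.** It remains to match these results with the precise constants and preconditioner variants in [10]. Nothing in this subsection is needed for the proof above.

We begin with the constants. Assume, as in [10], that

$$c_1h^dI\preceq M\preceq d_1h^dI,\qquad K\succeq c_2h^dI\tag{4.11}$$

with positive $c_1$, $d_1$ and $c_2$. Then $\mu\ge c_2/d_1$, and (4.2) gives, for every $\tau>0$,

$$\|F\|^2\le\frac{d_1^2}{(\tau c_2)^2}.\tag{4.12}$$

The inequality printed in [10] is

$$\|F\|^2\le\frac{d_1^2}{(c_1+\tau c_2-d_1)^2}.\tag{4.13}$$

Its derivation squares a lower bound for a singular value. That lower bound is positive only if $d_1-c_1<\tau c_2$. Our estimate (4.12) implies (4.13) in the larger range $d_1-c_1\le2\tau c_2$, since there $|c_1+\tau c_2-d_1|\le\tau c_2$. (A zero denominator is read as an infinite bound.)

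Outside this range, (4.13) does not follow from (4.11). Let $v$ be a unit vector with $Ev=\rho v$. Testing (4.1) with $x=N^{-1/2}(1,\dots,1)^\top\otimes v$ gives

$$\|F\|\ge x^\top Fx=\sum_{j=1}^N\frac{N-j+1}N\,\rho^j.\tag{4.14}$$

Take $M=h^d\operatorname{diag}(c_1,d_1)$ and $K=c_2h^dI$, and let $N\to\infty$ with $\tau$ fixed. The right side of (4.14) tends to $d_1/(\tau c_2)$. Hence (4.12) is the best bound valid for all $N$, and (4.13) fails for large $N$ whenever $d_1-c_1>2\tau c_2$.

The failure also occurs on any fixed mesh with $c_1<d_1$, if $T$ is fixed and $\tau\to0$. Indeed, (4.14) gives $\|F\|\ge\frac N2\rho^N\ge\frac N2e^{-\mu T}\to\infty$, while the right side of (4.13) has a finite limit.

We turn to the variants of the preconditioner. Let $\hat{\mathcal P}$ be symmetric with $\alpha_1\mathcal P\preceq\hat{\mathcal P}\preceq\alpha_2\mathcal P$, where $\alpha_1>0$. Then $X=\hat{\mathcal P}^{-1/2}Q$ satisfies $\|X\|^2\le1/\alpha_1$ and $\|X^{-1}\|^2\le\alpha_2$, and $\hat{\mathcal P}^{-1}\mathcal A$ is similar to $X\mathcal HX^\top$. By (4.7) and (4.9), $\|\mathcal H\|\le1+\sqrt\kappa$ and $\|\mathcal H^{-1}\|\le1+\kappa$. Every eigenvalue of $\hat{\mathcal P}^{-1}\mathcal A$ is therefore real and obeys

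$$\frac1{\alpha_2(1+\kappa)}\le|\lambda|\le\frac{1+\sqrt\kappa}{\alpha_1}.\tag{4.15}$$

The preconditioner in [10, (5.11)] has, up to a permutation, the form $\hat{\mathcal P}=\operatorname{blkdiag}(\hat V,\beta\tau\mathcal M,S_0)$. Here $\hat V$ is obtained by filling the zero diagonal entries of $W$, and it may differ from the matrix $V$ inside $S_0$. Both control blocks of Section 2 satisfy $R\preceq\beta\tau\mathcal M\preceq2R$. So (4.15) is mesh-independent whenever $\hat V$ and $V$ are spectrally equivalent uniformly in $h$. This includes all diagonal choices whose entries stay within fixed positive multiples of the lumped mass entries.

Some such scaling is necessary for the lower bound. If $Wy=0$ with $y\ne0$, then $x=(y,0,0)$ has $\mathcal Ax=(0,0,-\mathcal Ky)$, and so

$$\min|\lambda|^2\le\frac{x^\top\mathcal A\hat{\mathcal P}^{-1}\mathcal Ax}{x^\top\hat{\mathcal P}x}=\frac{y^\top Vy}{y^\top\hat Vy}.$$

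For $V=\mathcal M$ and the filling $\gamma^{-1}I$ suggested in [10, Section 4], this quotient is at most $\gamma d_1h^d$. With $\gamma$ fixed, that filling therefore admits no mesh-independent gap around zero. The upper bound in (4.15) involves only $\alpha_1$ and is not harmed by a large filling.

## 5. Conclusions

The mesh-independence result of Stoll and Wathen follows from the fact that a backward Euler step does not increase the mass-matrix norm. Summing over the time steps gives (4.2), which implies their inequality in the whole range in which it follows from its hypotheses. The identity (4.8) then settles partial and final-time observation under the scaling (3.2).

The resulting intervals require no uniformity of the mesh and hold for consistent as well as lumped mass matrices. They are also independent of $\tau$ for $J_2$, and for $J_1$ when $\gamma\le\tau$. Like the analysis in [10], ours depends on $\beta$ and concerns exact solves with $M+\tau K$ rather than their multigrid approximation.

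## REFERENCES

[1] M. Benzi, G. H. Golub, and J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 14 (2005), pp. 1–137.

[2] V. A. Dobrev, Tz. Kolev, N. A. Petersson, and J. B. Schroder, *Two-level convergence theory for multigrid reduction in time (MGRIT)*, SIAM J. Sci. Comput., 39 (2017), pp. S501–S527.

[3] N. I. M. Gould and V. Simoncini, *Spectral analysis of saddle point matrices with indefinite leading blocks*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 1152–1171.

[4] W. Krendl, V. Simoncini, and W. Zulehner, *Stability estimates and structural spectral properties of saddle point problems*, Numer. Math., 124 (2013), pp. 183–213. Numbering as in arXiv:1202.3330.

[5] K.-A. Mardal, B. F. Nielsen, and M. Nordaas, *Robust preconditioners for PDE-constrained optimization with limited observations*, BIT, 57 (2017), pp. 405–431. Also arXiv:1506.06494.

[6] T. P. Mathew, M. Sarkis, and C. E. Schaerer, *Analysis of block parareal preconditioners for parabolic optimal control problems*, SIAM J. Sci. Comput., 32 (2010), pp. 1180–1200.

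[7] M. F. Murphy, G. H. Golub, and A. J. Wathen, *A note on preconditioning for indefinite linear systems*, SIAM J. Sci. Comput., 21 (2000), pp. 1969–1972.

[8] J. W. Pearson, M. Stoll, and A. J. Wathen, *Regularization-robust preconditioners for time-dependent PDE-constrained optimization problems*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 1126–1152.

[9] T. Rees, H. S. Dollar, and A. J. Wathen, *Optimal solvers for PDE-constrained optimization*, SIAM J. Sci. Comput., 32 (2010), pp. 271–298.

[10] M. Stoll and A. Wathen, *All-at-once solution of time-dependent PDE-constrained optimization problems*, Report 10/47, Oxford Centre for Collaborative Applied Mathematics, 2010.
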